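# On the Exact Inertia of Augmented Lagrangians for One-Shot Methods with Additional Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

One-shot methods advance state, adjoint and design together, using a doubly augmented Lagrangian as merit function. For $p\ge1$ additional equality constraints, Walther, Gauger and Richert stated that, for suitable parameters, its Hessian is positive semidefinite exactly when the reduced Hessian is. We compute the inertia at every KKT point, for all parameter values and for a larger family of merit functions that also covers inequalities. Under their regularity assumption, the Hessian of their function always has at least $p$ negative eigenvalues, so their statement is false. We then penalize design residuals as well. Under a rank condition, and a curvature condition that is automatic at local minimizers, we find the exact penalty threshold at which the statement becomes true. Above it, local minimality and growth of every order $s\ge2$ are preserved in both directions, without strict complementarity or second-order sufficiency. Finally, we prove descent for a modified one-shot iteration with full state and adjoint steps. This last result requires $C^3$ data, a compact regular sublevel set, a feasible initial design, suitable penalty parameters, and small design and multiplier steps.

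## 1 Introduction

Let a state $y\in\mathbb R^n$ be determined by a design $u\in\mathbb R^m$ through a contractive solver $G$. We study design tasks

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\qquad h(y,u)\in C=C_0\times(-\infty,0]^q\subset\mathbb R^p, \tag{1}$$

where $C_0\subset\mathbb R^{p-q}$ is nonempty, closed and convex. We speak of the *equality case* if $C=\{0\}$. Unless stated otherwise, $p\geq1$.

Without $h$, Hamdi and Griewank [10] obtained an exact penalty function $L^a$ by adding the squared state and adjoint residuals to the Lagrangian. Walther, Gauger and Richert [19] extended $L^a$ to the equality case. Their main result, Theorem 4.1, asserts that for suitable parameters $\nabla^2L^a$ is positive semidefinite at a stationary point if and only if the reduced Hessian is. The approach was published in [18], developed in [20] and applied in [11]; our references to numbered statements concern the preprint [19]. Recently, Fischer, Gauger and Kusch [8, Theorem 3] asserted positive definiteness of all generalized Hessians of the corresponding function for inequalities. We show that neither assertion holds.

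The merit function we use instead is of a known type. Penalizing a weighted gradient of the Lagrangian goes back to Di Pillo and Grippo [5], see also [1, Section 4.3]. Weighting inequality multipliers by constraint values appears in [14], and conic constraints are treated in [6, 9]. These works establish exactness for sufficiently strong penalization. For Fletcher's penalty function, which has no multiplier variables, Estrin et al. [7] give explicit thresholds for semidefiniteness of the Hessian. To our knowledge, the following results for primal-dual merit functions are new.

1. We give the inertia of the Hessian at a KKT point for all parameters, without a constraint qualification (Theorem 4.1).
2. Under Assumption 2.2, we identify the exact threshold $\alpha^*$ for the correspondence of Hessians, and count the spurious negative eigenvalues below it (Theorem 4.3).
3. Under the same assumption, we show that the same threshold governs local minimizers, including degenerate and nonisolated ones (Theorem 4.4).

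In [19], descent along the full coupled step and the exclusion of saddle points were left unresolved. Under Assumption 5.1 and from a feasible design, Theorem 5.2 proves descent for a modified iteration. In the equality case it also shows that nondegenerate saddle points are unstable.

Section 2 introduces the merit function, and Section 3 treats its stationary points. The main results are in Section 4. The iteration is analyzed in Section 5, explicit parameters are derived in Section 6, and Section 7 concludes.

## 2 Problem Statement

All norms are Euclidean or spectral.

**Assumption 2.1** (Basic Properties)**.** *The functions $f,G,h$ are twice continuously differentiable, and $\|G_y\|\le\rho<1$ everywhere.*

Put $x=(y,u)$, $r=n+p$, $\Delta G_y=I-G_y$, and

$$\hat G=\begin{pmatrix}G-y\\ h\end{pmatrix},\qquad \hat C=\{0\}\times C,\qquad A=\hat G_x,\qquad \hat\lambda=\begin{pmatrix}\lambda\\ \mu\end{pmatrix},\qquad z=(x,\hat\lambda).$$

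The Lagrangian is $L=f+\hat G^\top\hat\lambda$. The shifted Lagrangian is $N=L+y^\top\lambda$, so that $N_{xx}=L_{xx}$. We call $z$ a KKT point if $\nabla_xL=0$, $\hat G\in\hat C$, and $\hat\lambda$ is normal to $\hat C$ at $\hat G$.

Let $\mathcal I$ consist of the last $q$ indices of $\hat G$, those of the scalar inequalities. Fix $\delta>0$ and let $D(x)$ be the diagonal $r\times r$ matrix with

$$D_{ii}(x)=\max\{0,-\hat G_i(x)-\delta\}^4\quad(i\in\mathcal I),\qquad D_{ii}(x)=0\quad(i\notin\mathcal I).$$

For $\alpha,\beta>0$, $\gamma\ge0$ and a constant matrix $W\in\mathbb R^{l\times m}$ we define

$$\begin{aligned}L^b(z)={}&\min_{t\in\hat C}\Big\{f+\hat\lambda^\top(\hat G-t)+\frac\alpha2\|\hat G-t\|^2\Big\}\\&+\frac\beta2\|N_y^\top-\lambda\|^2+\frac\gamma2\Big(\|WN_u^\top\|^2+\|D\hat\lambda\|^2\Big).\end{aligned}\tag{2}$$

For $\gamma=0$ we write $L^a$. This is the function of [19] in the equality case, and the function of [8] if $q=p$.

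The first line of (2) is the usual augmented Lagrangian with eliminated slacks [16]. With $\Pi$ denoting the projection, its minimizer and the associated residual and shifted multiplier are

$$t(z)=\Pi_{\hat C}(\hat G+\hat\lambda/\alpha),\qquad d(z)=\hat G-t(z),\qquad\hat\nu=\hat\lambda+\alpha d .$$

It equals $f+\frac\alpha2\operatorname{dist}(\hat G+\hat\lambda/\alpha,\hat C)^2-\frac1{2\alpha}\|\hat\lambda\|^2$ and therefore has the gradient $(\nabla_xL(x,\hat\nu),d)$. Moreover, $d=0$ if and only if $\hat G\in\hat C$ and $\hat\lambda$ is normal to $\hat C$ at $\hat G$.

The second line of (2) equals $\frac12\|R\|^2$, where

$$R(z)=\begin{pmatrix}V^\top\nabla_xL\\ S\hat\lambda\end{pmatrix}\in\mathbb R^{n_R},\qquad V=\begin{pmatrix}\sqrt\beta I_n&0\\0&\sqrt\gamma W^\top\end{pmatrix},\qquad S=\sqrt\gamma D,$$

and $n_R=n+l+r$. Vectors $w\in\mathbb R^{n_R}$ are split accordingly as $(w_1,w_2)$. We set

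$$P=(AV\;\;S),\qquad Q=I+(R_xV\;\;0),\qquad \Sigma=Q-\alpha P^\top P. \tag{3}$$

The residual $R$ is affine in $\hat\lambda$ with derivative $P^\top$.

Let $z^*$ be a KKT point. For $x$ near $x^*$, the matrix $S(x)$ vanishes outside the indices of the inequalities that are inactive at $x^*$. Hence $S(x)\hat\lambda^*=0$ for these $x$, and at $z^*$ we have

$$R=0,\qquad Q=\operatorname{diag}(I+V^\top N_{xx}V,\;I_r).$$

In particular, $Q$ and $\Sigma$ are symmetric there. The following assumption is used only where it is mentioned.

**Assumption 2.2** (Regularity)**.** *At the KKT point $z^*$, the matrix $P$ has rank $r$, and $Q$ is positive definite on $\ker P$.*

We shall see that the second condition follows from the first at a local minimizer of (1). Under Assumption 2.2 we define a symmetric $r\times r$ matrix $M$ and a number $\alpha^*$, both independent of $\alpha$, by

$$\xi^\top M\xi=\min\{w^\top Qw:\ Pw=\xi\},\qquad \alpha^*=\lambda_{\max}(M). \tag{4}$$

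The minimizer depends linearly on $\xi$, and we write it as $Y\xi$. Thus $PY=I$, $Y^\top QY=M$, and $w_0^\top QY=0$ for all $w_0\in\ker P$.

## 3 Correspondence Condition

The matrix $\Sigma$ already controls the first-order relation between (1) and (2).

**Proposition 3.1** (Correspondence condition)**.** *Every KKT point is a stationary point of $L^b$, and $L^b=f$ there. Conversely, a stationary point $z$ of $L^b$ is a KKT point if $\Sigma(z)$ is regular and $\hat\lambda_i\le\alpha\delta$ for all $i\in\mathcal I$.*

*Proof.* We have

$$\nabla_xL^b=\nabla_xL+\alpha A^\top d+R_x^\top R,\qquad\nabla_{\hat\lambda}L^b=d+PR.$$

At a KKT point, $d$, $R$ and $\nabla_xL$ vanish. This gives the first claim.

For the converse, suppose $S_{ii}\ne0$. Then $\hat G_i<-\delta$, so $\hat\nu_i=\max\{0,\hat\lambda_i+\alpha\hat G_i\}=0$. Hence $S\hat\lambda+\alpha Sd=0$. Stacking $V^\top\nabla_xL^b=0$ on this equation gives $Q^\top R+\alpha P^\top d=0$. Since $d=-PR$, we obtain $\Sigma^\top R=0$. Therefore $R=0$, $d=0$ and $\nabla_xL=0$. □

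## 4 The Hessian of the Augmented Lagrangian

Fix a KKT point $z^*$ and let $t^*=\hat G(x^*)$. Matrices without arguments are evaluated at $z^*$. We write $i_+,i_-,i_0$ for the numbers of positive, negative and zero eigenvalues.

To cover inequalities, we call an index set $F$ *admissible* if

$$\{i\in\mathcal I:\ t_i^*<0\}\subset F\subset\{i\in\mathcal I:\ \hat\lambda_i^*=0\}.$$

Let $I_F$ have the unit vectors $e_i$, $i\in F$, as its columns. Define $L^b_F$ by taking the minimum in (2) over $t^*+\operatorname{range}I_F$ instead of $\hat C$. Since $R$ is $C^1$ and vanishes at $z^*$, this function is twice differentiable at $z^*$.

Let $A_F$ consist of the rows of $A$ with indices outside $F$. With a basis $Z$ of $\ker A_F$, put

$$H_F=Z^\top N_{xx}Z,\qquad r_F=|F|+\operatorname{rank}A_F .$$

In the equality case $F=\emptyset$, $L_F^b=L^b$, and $H_F$ is the usual reduced Hessian $H$. If $C_0=\{0\}$, the functions $L^b_F$ are the pieces of $L^b$ near $z^*$.

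**Theorem 4.1** (Inertia)**.** *For every KKT point $z^*$, every admissible $F$, and all $\alpha,\beta>0$, $\gamma\ge0$ and $W$, the point $z^*$ is stationary for $L^b_F$, and*

$$\begin{aligned}i_-(\nabla^2L^b_F)&=i_-(H_F)+r_F-i_-(\Sigma)-i_0(\Sigma),\\ i_0(\nabla^2L^b_F)&=i_0(H_F)+r-r_F+i_0(\Sigma).\end{aligned}\tag{5}$$

*Proof.* Let $\Lambda(x,\xi,\hat\lambda)$ be the expression (2) with $t=t^*+I_F\xi$ and without the minimization. Because $I_F^\top\hat\lambda^*=0$, it is stationary at $(x^*,0,\hat\lambda^*)$. Completing the square gives

$$\Lambda=L_F^b(z)+\frac\alpha2\|\xi-\xi(z)\|^2,\qquad \xi(z)=I_F^\top(\hat G-t^*+\hat\lambda/\alpha),$$

with $\xi(z^*)=0$. So $L^b_F$ is stationary at $z^*$, and the Hessians of $\Lambda$ and $L^b_F$ have the same $i_-$ and $i_0$.

Set

$$\tilde N=\operatorname{diag}(N_{xx},0),\qquad\tilde A=(A\;\;{-I_F}),\qquad\tilde V=\operatorname{diag}(V,-I_F^\top S).$$

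Since $S=I_FI_F^\top S$, we have $\tilde A\tilde V=P$ and $I+\tilde V^\top\tilde N\tilde V=Q$. The derivative of $R$ along a direction $v$ in $(x,\xi)$ and a direction $\ell$ in $\hat\lambda$ is $\tilde V^\top(\tilde Nv+\tilde A^\top\ell)$. Thus the Hessian of $\Lambda$ is the quadratic form

$$\phi(v,\ell)=v^\top\tilde Nv+2\ell^\top\tilde Av+\alpha\|\tilde Av\|^2+\|\tilde V^\top(\tilde Nv+\tilde A^\top\ell)\|^2 .$$

We introduce a further variable $w\in\mathbb R^{n_R}$ and the invertible substitution

$$v'=v+\tilde Vw,\qquad\ell'=\ell+\tfrac\alpha2\tilde Av'-\alpha Pw,\qquad w'=w .$$

Expanding the squares yields

$$\begin{aligned}\phi(v,\ell)-\|w-\tilde V^\top(\tilde Nv+\tilde A^\top\ell)\|^2&=v'^\top\tilde Nv'+2\ell^\top\tilde Av'-w^\top Qw+\alpha\|\tilde Av'-Pw\|^2\\&=\kappa(v',\ell')-w^\top\Sigma w,\end{aligned}$$

where $\kappa(v,\ell)=v^\top\tilde Nv+2\ell^\top\tilde Av$. The left-hand side is congruent to the direct sum of $\phi$ and $-I_{n_R}$. By Sylvester's law of inertia,

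$$i_-(\phi)+n_R=i_-(\kappa)+i_+(\Sigma),\qquad i_0(\phi)=i_0(\kappa)+i_0(\Sigma). \tag{6}$$

The inertia of $\kappa$ is classical [2], and we recall the argument. The matrix $\tilde A$ has rank $r_F$, and $\tilde N$ restricted to $\ker\tilde A$ is congruent to $H_F$. Write $v=\tilde Za+\tilde Yb$, where the columns of $\tilde Z$ and $\tilde Y$ are bases of $\ker\tilde A$ and of a complement. Then

$$\kappa=a^\top\tilde Z^\top\tilde N\tilde Za+b^\top\zeta,\qquad\zeta=\tilde Y^\top(2\tilde N\tilde Za+\tilde N\tilde Yb+2\tilde A^\top\ell).$$

As $\tilde Y^\top\tilde A^\top$ has full row rank $r_F$, the components of $\zeta$ can replace $r_F$ coordinates of $\ell$. Hence $i_-(\kappa)=i_-(H_F)+r_F$ and $i_0(\kappa)=i_0(H_F)+r-r_F$. Inserting this in (6) proves (5). □

**Corollary 4.2** (The doubly augmented Lagrangian)**.** *Let $\gamma=0$ and $p\geq1$. For no $\alpha,\beta>0$ is $\nabla^2L^a_F$ positive definite. If $A_F$ has full row rank, then*

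$$i_-(\nabla^2L^a_F)\ge i_-(H_F)+p,$$

*with equality whenever*

$$\alpha\beta\,\Delta G_y^\top\Delta G_y\succ I+\beta N_{yy}. \tag{7}$$

*Proof.* Here $\Sigma$ is the direct sum of an identity matrix and the $n\times n$ matrix

$$I+\beta N_{yy}-\alpha\beta(\Delta G_y^\top\Delta G_y+h_y^\top h_y).$$

So $i_-(\Sigma)+i_0(\Sigma)\le n$, with equality under (7). The sum of the two equations in (5) is at least $r-i_-(\Sigma)\ge p$, which proves the first claim. The second follows from (5) with $r_F=n+p$. □

Condition (7) is the parameter condition of [19, Theorem 4.1], and increasing $\alpha$ does not help. For a concrete counterexample take

$$n=p=1,\qquad m=2,\qquad G=0,\qquad h=u_1,\qquad f=u_2^2/2 .$$

The origin is a regular KKT point with $H=1$, and (7) reads $\alpha\beta>1$. Yet on the plane $y=\lambda=u_2=0$ we have $L^a=\mu u_1+\alpha u_1^2/2$, which is indefinite.

The proof in [19] applies Weyl's inequality to nonsymmetric rank-one matrices $ev^\top$ with $v\perp e$. These are nilpotent, but $ev^\top+ve^\top$ has the eigenvalues $\pm\|e\|\|v\|$. The first claim of Corollary 4.2 also contradicts [8, Theorem 3].

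With the additional residuals, the desired equivalence holds, and its range of validity can be given exactly.

**Theorem 4.3** (Exact threshold)**.** *Let Assumption 2.2 hold. For every admissible $F$,*

$$i_-(\nabla^2L^b_F)=i_-(H_F)+i_+(M-\alpha I),\qquad i_0(\nabla^2L^b_F)=i_0(H_F)+i_0(M-\alpha I). \tag{8}$$

*In particular,*

$$\nabla^2L_F^b\succeq0\iff H_F\succeq0\text{ and }\alpha\ge\alpha^*,\qquad\nabla^2L_F^b\succ0\iff H_F\succ0\text{ and }\alpha>\alpha^*.$$

*Suppose in addition that $C_0=\{0\}$, that the data are $C^3$, and that $\alpha>\alpha^*$. Then all of Clarke's generalized Hessians of $L^b$ at $z^*$ are positive definite if and only if the strong second-order sufficient condition holds, that is, $H_F\succ0$ for the largest admissible $F$.*

*Proof.* Since $P=\tilde A\tilde V$ has rank $r$, we have $r_F=r$. Every $w$ has a unique representation $w=w_0+Y\xi$ with $w_0\in\ker P$, and

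$$w^\top\Sigma w=w_0^\top Qw_0+\xi^\top(M-\alpha I)\xi .$$

Hence $i_-(\Sigma)$ and $i_0(\Sigma)$ are those of $M-\alpha I$, and (5) becomes (8).

For the last claim, $L^b$ agrees near $z^*$ with the $C^2$ function $L_F^b$ for $F=\{i\in\mathcal I:\hat\lambda_i+\alpha\hat G_i<0\}$, and this set is admissible. The switching surfaces have measure zero. Perturbing the multipliers shows that each admissible $F$ occurs on an open set whose closure contains $z^*$. So the generalized Hessian is the convex hull of the matrices $\nabla^2L^b_F(z^*)$. Now apply (8), noting that $\ker A_F$ grows with $F$. □

Assumption 2.2 is also necessary in the following sense. Let $A_F$ have full row rank and let $H_F\succeq0$. The latter is true for the smallest admissible $F$ at a local minimizer of (1), because $x^*$ then also minimizes $f$ locally subject to $\hat G_i=t_i^*$, $i\notin F$. Now $Pw=0$ implies $A_FVw_1=0$ and thus $w^\top Qw\ge\|w\|^2$. So the second condition of Assumption 2.2 holds automatically.

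If moreover $\nabla^2L^b_F\succeq0$, then by (5) the form $\Sigma$ is nonpositive on a subspace of dimension $r$. This subspace meets $\ker P$ only in zero, so $P$ has rank $r$. In the equality case this forces $\gamma>0$ and $\operatorname{rank}W\ge p$. Thus at least $p$ design residuals must be penalized.

A semidefinite Hessian does not decide whether a point is a minimizer. The next theorem settles that question with the same threshold. Its inequalities are modeled on those known for the forward-backward envelope [17].

**Theorem 4.4** (Local minimizers)**.** *Let Assumption 2.2 hold. If $\alpha<\alpha^*$, then $z^*$ is not a local minimizer of $L^b$. If $\alpha>\alpha^*$, there is a constant $c>0$ with the following properties.*

*(a) For every $z$ near $z^*$ there are a feasible $x'$ and a number $\omega\ge0$ such that*

$$f(x')+\omega^2\le L^b(z),\qquad\|x'-x^*\|\le c\|z-z^*\|,\qquad\|z-z^*\|\le c(\|x'-x^*\|+\omega).$$

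*(b) For every feasible $x$ near $x^*$ there are a point $z'$ and a number $\omega\ge0$ such that*

$$L^b(z')+\omega^2\le f(x),\qquad\|z'-z^*\|\le c\|x-x^*\|,\qquad\|x-x^*\|\le c(\|z'-z^*\|+\omega).$$

*Consequently, for $\alpha>\alpha^*$, the point $z^*$ is a local minimizer of $L^b$ if and only if $x^*$ is a local minimizer of (1). The same equivalence holds for strict local minimizers, and for growth of any order $s\geq2$.*

Growth of order $s$ means that, locally on the respective feasible set, the function exceeds its value at the point by at least a positive multiple of the $s$-th power of the distance.

*Proof.* Let $\alpha<\alpha^*$ and take the smallest admissible $F$. Near $z^*$, the minimizing $t$ in $L^b_F$ belongs to $\hat C$. Hence $L^b\le L^b_F$, with equality at $z^*$. By (8), the stationary point $z^*$ of $L_F^b$ has a direction of negative curvature. This proves the first claim.

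From now on let $\alpha>\alpha^*$. Landau symbols refer to $z\to z^*$ in (a) and to $x\to x^*$ in (b). We use twice that $t-S(x)w_2\in\hat C$ whenever $t\in\hat C$ and $(x,t,w_2)$ is near $(x^*,t^*,0)$. This holds because $S(x)$ changes only coordinates $i\in\mathcal I$ with $t_i^*<0$.

(a) Let $t=t(z)$, which depends locally Lipschitz continuously on $z$. With $w=Y\xi$, consider the equation

$$\hat G(x+Vw_1)+S(x)w_2=t. \tag{9}$$

Its derivative with respect to $\xi$ at $(x,t,\xi)=(x^*,t^*,0)$ is $PY=I$. The implicit function theorem gives a solution $\xi=O(\|z-z^*\|)$. The point $x'=x+Vw_1$ is feasible, and $\|x'-x^*\|=O(\|z-z^*\|)$. Expanding (9) gives $d=-\xi+o(\|\xi\|)$.

We write

$$L^b(z)=L(x,\hat\lambda)-\hat\lambda^\top t+\frac\alpha2\|d\|^2+w^\top R-\frac12\|w\|^2+\frac12\|R-w\|^2 .$$

Here $w^\top R=\nabla_xL(x,\hat\lambda)^\top Vw_1+\hat\lambda^\top S(x)w_2$. Taylor's formula and (9) therefore yield

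$$L(x,\hat\lambda)-\hat\lambda^\top t+w^\top R=f(x')-\tfrac12w_1^\top V^\top N_{xx}Vw_1+o(\|w\|^2).$$

Since $w^\top Qw=\xi^\top M\xi$, it follows that

$$L^b(z)=f(x')+\tfrac12\xi^\top(\alpha I-M)\xi+\tfrac12\|R-w\|^2+o(\|\xi\|^2).$$

As $\alpha I-M\succ0$, the first inequality holds with $\omega^2=\eta(\|w\|^2+\|R\|^2)$ for a fixed small $\eta>0$.

For the third inequality, note that $\|x-x^*\|\le\|x'-x^*\|+O(\omega)$ and

$$P(x)^\top(\hat\lambda-\hat\lambda^*)=R(x,\hat\lambda)-R(x,\hat\lambda^*)=O(\omega+\|x-x^*\|).$$

Since $P(x)$ has rank $r$ near $x^*$, this bounds $\|\hat\lambda-\hat\lambda^*\|$ as required.

(b) With $x'=x+Vw_1$, consider the following system for $(w,\hat\lambda)$:

$$R(x',\hat\lambda)+w=0,\qquad\hat G(x')+S(x')w_2=\hat G(x). \tag{10}$$

For $x=x^*$ it is solved by $(0,\hat\lambda^*)$, and its Jacobian there is

$$\begin{pmatrix}Q&P^\top\\P&0\end{pmatrix}.$$

This matrix is regular by Assumption 2.2. So (10) has a solution with $\|w\|+\|\hat\lambda-\hat\lambda^*\|=O(\|x-x^*\|)$. Put $z'=(x',\hat\lambda)$.

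The point $x'$ is feasible. Choosing $t=\hat G(x')$ in (2) gives $L^b(z')\le f(x')+\frac12\|w\|^2$. On the other hand, Taylor's formula at $x'$ and (10) give

$$f(x)=L(x,\hat\lambda)-\hat\lambda^\top\hat G(x)=f(x')-w^\top R(z')+\tfrac12w_1^\top V^\top N_{xx}Vw_1+o(\|w\|^2).$$

With $R(z')=-w$, we conclude that

$$f(x)-L^b(z')\ge\tfrac12w^\top Qw+o(\|w\|^2).$$

The second equation in (10) implies $Pw=o(\|w\|)$, and $Q$ is positive definite on $\ker P$. Hence (b) holds with $\omega^2=\eta\|w\|^2$ for a fixed small $\eta>0$.

Finally, $L^b(z^*)=f(x^*)$. If $x^*$ is a local minimizer, then (a) gives $L^b(z)\ge L^b(z^*)$ near $z^*$. If $x^*$ is strict, equality forces $x'=x^*$ and $\omega=0$, and thus $z=z^*$. Growth of order $s\geq2$ is transferred because $\omega\to0$, so that eventually $\omega^2\ge\omega^s$. The converse implications follow in the same way from (b). □

## 5 Search Direction

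In this section $W=I$. With $d_h=h-\Pi_C(h+\mu/\alpha)$ and a step size $\tau>0$, we consider

$$\begin{array}{rcll}\nu_k&=&\mu_k+\alpha\,d_h(x_k,\mu_k)&\text{(shifted multiplier)}\\y_{k+1}&=&G(x_k)&\text{(primal iteration)}\\u_{k+1}&=&u_k-\tau N_u(x_k,\lambda_k,\nu_k)^\top&\text{(design iteration)}\\\lambda_{k+1}&=&N_y(x_k,\lambda_k,\nu_k)^\top&\text{(adjoint iteration)}\\\mu_{k+1}&=&\mu_k+(\tau/\gamma)(\nu_k-\mu_k)&\text{(multiplier iteration).}\end{array}\tag{11}$$

Each step needs one primal and one adjoint evaluation, whatever the value of $p$. The increment $z_{k+1}-z_k$ is a scaled KKT residual and vanishes exactly at KKT points. In the equality case, (11) differs from the iteration in [19] by the shift and by the sign of the multiplier update.

With exact states and adjoints, (11) is the Arrow–Hurwicz method for the augmented Lagrangian. See [15] for local convergence and [4] for the convex flow. For nonconvex equality constrained problems, an $O(\varepsilon^{-2})$ bound with one linear solve per step is proved in [13]. Our treatment of the state and adjoint errors follows the tracking arguments of single-loop bilevel optimization, as in [3].

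Let $y(u)$ be the fixed point of $G(\cdot,u)$, and let $\lambda(u,\mu)$ solve $N_y^\top=\lambda$ at $(y(u),u)$. A bar denotes evaluation at $(y(u),u)$, and $\bar D$ is restricted to its last $p$ rows and columns. We put $J=\bar h'$ and $\tilde J=(J\;\;\bar D)$.

**Assumption 5.1** (Regular sublevel set)**.** *The data are $C^3$. There are a compact set $\mathcal U\subset\mathbb R^m$ and numbers $f_0$ and $\sigma>0$ such that $\tilde J\tilde J^\top\succeq\sigma^2I$ on $\mathcal U$. No boundary point of $\mathcal U$ satisfies both $\bar h(u)\in C$ and $\bar f(u)\le f_0$.*

For $C_0=\{0\}$, $C^3$ data and small $\delta$, this holds if the feasible designs with $\bar f\le f_0$ form a compact set on which the active constraint gradients are linearly independent. One takes a small neighborhood of that set as $\mathcal U$.

For $v=(u,\mu)$ let $\nu(v)=\mu+\alpha\bar d_h$ and $\lambda^\sharp(v)=\lambda(u,\nu(v))$. Let

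$$\psi(v)=L^b(y(u),u,\lambda(u,\mu),\mu)$$

be the merit function at the converged state and adjoint.

**Theorem 5.2** (Full step descent)**.** *Let Assumption 5.1 hold. Let $u_0\in\mathcal U$ satisfy $\bar h(u_0)\in C$ and $\bar f(u_0)<f_0$, and let $y_0,\lambda_0,\mu_0$ be arbitrary. For every sufficiently small $\gamma>0$ and every $\alpha\ge8/(\gamma\sigma^2)$ there are $\vartheta,\theta,\tau_0>0$ such that the following holds for $0<\tau\le\tau_0$.*

*(a) The iterates (11) are bounded, and*

$$\Phi(z)=\psi(v)+\vartheta\big(\theta^2\|y-y(u)\|^2+\|\lambda-\lambda^\sharp(v)\|^2\big)$$

*satisfies $\Phi(z_{k+1})\le\Phi(z_k)-c_\tau\|z_{k+1}-z_k\|^2$ with some $c_\tau>0$. All accumulation points are KKT points, and $\min_{j\le k}\|z_{j+1}-z_j\|=O(k^{-1/2})$.*

*(b) In the equality case, let $z^*$ be a KKT point with $u^*\in\mathcal U$, $f(x^*)<f_0$ and regular $H$. Then the Jacobian of (11) at $z^*$ has no eigenvalue of modulus one and exactly $i_-(H)$ eigenvalues of modulus greater than one.*

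*Proof.* Put $g(u,\mu)=(\nabla\bar f+J^\top\mu,\ \bar D\mu)$, so that

$$\psi=\min_{t\in C}\Big\{\bar f+\mu^\top(\bar h-t)+\frac\alpha2\|\bar h-t\|^2\Big\}+\frac\gamma2\|g\|^2 .$$

Its gradient is locally Lipschitz continuous.

*Step 1: the level set.* Let $\Omega=\{v\in\mathcal U\times\mathbb R^p:\psi(v)\le f_0\}$ and $b_0=\max_{\mathcal U}\|\nabla\bar f\|$. We have

$$\|g\|^2\ge\frac{\sigma^2}2\|\mu\|^2-b_0^2,\qquad \mu^\top\zeta\ge-\frac{\|\mu\|^2}\alpha-\frac\alpha4\|\zeta\|^2\quad\text{for all }\zeta .$$

With $1/\alpha\le\gamma\sigma^2/8$ we obtain, for $u\in\mathcal U$,

$$\psi\ge\bar f-\frac\gamma2b_0^2+\frac\alpha4\operatorname{dist}(\bar h,C)^2+\frac{\gamma\sigma^2}8\|\mu\|^2 .$$

So $\Omega$ is compact. On $\Omega$, uniformly in $\alpha$ as $\gamma\to0$,

$$\|\mu\|=O(\gamma^{-1/2}),\qquad\operatorname{dist}(\bar h,C)=O(\gamma^{1/2}),\qquad\bar f\le f_0+O(\gamma).$$

Also $\|g_u\|=O(1+\|\mu\|)$ on $\mathcal U$. For small $\gamma$, every $v\in\Omega$ therefore satisfies

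$$u\in\operatorname{int}\mathcal U,\qquad\gamma\|g_u\|\le\tfrac12,\qquad\|\mu\|\le\alpha\delta. \tag{12}$$

The first property uses that $\max\{\bar f-f_0,\operatorname{dist}(\bar h,C)\}$ is bounded away from zero on $\partial\mathcal U$. Moreover, $\psi(v_0)\le\bar f(u_0)+\frac\gamma2\|g(v_0)\|^2<f_0$ for small $\gamma$. We now fix $\gamma$ and $\alpha$. The constants below do not depend on $\tau$.

*Step 2: the exact direction.* For $v\in\Omega$ let $g^\mu=g(u,\mu)$ and $g^\nu=g(u,\nu(v))$. As in Proposition 3.1, (12) gives $\bar D\nu=0$. Hence $g^\nu=(g_1^\nu,0)$ and $g^\nu-g^\mu=\alpha\tilde J^\top\bar d_h$. We have

$$\nabla_u\psi=g_1^\nu+\gamma g_u^\top g^\mu,\qquad\nabla_\mu\psi=\bar d_h+\gamma\tilde Jg^\mu .$$

For the direction $s=(-g_1^\nu,\ \alpha\bar d_h/\gamma)$ it follows that

$$\begin{aligned}\nabla\psi^\top s&=-\tfrac12\big(\|g^\nu\|^2+\|g^\mu\|^2+\|g^\nu-g^\mu\|^2\big)-\gamma(g^\mu)^\top g_ug_1^\nu+\tfrac\alpha\gamma\|\bar d_h\|^2\\&\le-\tfrac14\big(\|g^\nu\|^2+\|g^\mu\|^2+\alpha^2\sigma^2\|\bar d_h\|^2\big)\le-c_0\|s\|^2,\end{aligned}\tag{13}$$

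where $c_0=\frac14\min\{1,\gamma^2\sigma^2\}$. The same formulas show that $\|\nabla\psi\|=O(\|s\|)$ on $\Omega$.

*Step 3: the state and adjoint errors.* A subscript $+$ denotes the next iterate. Let $a=\|y-y(u)\|$ and $b=\|\lambda-\lambda^\sharp(v)\|$, and let $a_0$ be the initial value of $a$. The function $N_y^\top$ is affine in $\lambda$ with derivative $G_y^\top$. Hence there is $c_1>0$ such that, for $v\in\Omega$, $a\le a_0+1$ and all $\lambda$,

$$\|y_+-y(u)\|\le\rho a,\qquad\|\lambda_+-\lambda^\sharp(v)\|\le\rho b+c_1a. \tag{14}$$

Set $\theta=2c_1/(1-\rho)$, $\bar\rho=(1+\rho)/2$ and $e=(\theta^2a^2+b^2)^{1/2}$, with initial value $e_0$. Consider the compact set

$$\mathcal K=\{z:\ v\in\Omega,\ a\le a_0+1,\ e\le e_0+1\}.$$

On $\mathcal K$ we have $v_+-v=\tau(s+O(e))$. Since $y(\cdot)$ and $\lambda^\sharp$ are locally Lipschitz continuous, (14) gives for $\tau\le1$

$$a_+\le\rho a+c\|v_+-v\|,\qquad e_+\le\bar\rho e+c\|v_+-v\|.$$

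For small $\tau$, the bounds on $a$ and $e$ are therefore preserved, and $u_+\in\mathcal U$ by (12). Convexity of the square gives $e_+^2\le\bar\rho e^2+c\|v_+-v\|^2$ with a new constant $c$.

Choose $\vartheta>0$ with $\Phi(z_0)=\psi(v_0)+\vartheta e_0^2<f_0$. By (13) and Young's inequality, for small $\tau$ and all $z\in\mathcal K$,

$$\begin{aligned}\Phi(z_+)-\Phi(z)&\le-c_0\tau\|s\|^2+c\tau\|s\|e+c\tau^2(\|s\|^2+e^2)-\vartheta(1-\bar\rho)e^2\\&\le-\tfrac{c_0\tau}4\|s\|^2-\tfrac{\vartheta(1-\bar\rho)}2e^2.\end{aligned}$$

By (14), we also have $\|z_+-z\|=O(\|s\|+e)$. Thus

$$\Phi(z_+)\le\Phi(z)-c_\tau\|z_+-z\|^2\qquad\text{on }\mathcal K. \tag{15}$$

By induction, $\psi(v_k)\le\Phi(z_k)<f_0$ and $z_k\in\mathcal K$ for all $k$. Summing (15) shows that $\sum_k\|z_{k+1}-z_k\|^2<\infty$. Since the iteration map is continuous, (a) follows.

*Step 4: the spectrum.* In the situation of (b), $\psi(v^*)=f(x^*)<f_0$, so $z^*$ is an interior point of $\mathcal K$. The function $\psi$ is $L^b$ for the reduced problem $\min\bar f$ subject to $\bar h=0$, which has $n=0$ and a reduced Hessian congruent to $H$. For that problem, (12) gives $\frac12I\preceq Q\preceq\frac32I$, and $PP^\top\succeq\gamma\sigma^2I$. Hence $\alpha^*\le3/(2\gamma\sigma^2)<\alpha$.

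In the coordinates $(v,\,y-y(u),\,\lambda-\lambda^\sharp(v))$, the matrix $X=\nabla^2\Phi(z^*)$ is the direct sum of $\nabla^2\psi$ and a positive definite matrix. Theorem 4.3 therefore gives $i_-(X)=i_-(H)$.

Let $T$ be the Jacobian of (11) at $z^*$. Up to a permutation and scaling of its components, the increment is $\nabla L$ evaluated at $(x,\lambda,\mu+\alpha h)$. The KKT matrix $\nabla^2L(z^*)$ is regular because $A$ has full row rank and $H$ is regular. So $T-I$ is regular. Expanding (15) to second order at the stationary point $z^*$ of $\Phi$ yields

$$X-T^\top XT\succeq2c_\tau(T-I)^\top(T-I)\succ0 .$$

The inertia theorem for the Stein equation [12, Chapter 13] states the following: if $X$ is symmetric and $X-T^\top XT\succ0$, then $T$ has no eigenvalue on the unit circle and exactly $i_-(X)$ eigenvalues outside it, counted with multiplicity. This proves (b). □

Among the points covered by (b), exactly the local minimizers are therefore linearly stable. The function $\Phi$ is used only in the analysis and is never evaluated by the iteration.

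## 6 Choice of the Parameters $\alpha$, $\beta$ and $\gamma$

Consider first the equality case under the regularity assumption of [19], namely that the matrix $\hat G_1$ formed by the first $n+p$ columns of $A$ is regular. Take $W=(I_p\;\;0)$, which has the least possible rank. Then

$$P=(\hat G_1\Gamma\;\;0),\qquad\Gamma=\operatorname{diag}(\sqrt\beta I_n,\sqrt\gamma I_p),$$

and Assumption 2.2 holds for all $\beta,\gamma>0$. Let $N_{11}$ be the leading block of $N_{xx}$ of order $n+p$. From (4) we obtain $M=\hat G_1^{-\top}(\Gamma^{-2}+N_{11})\hat G_1^{-1}$. The correct form of [19, Theorem 4.1] is therefore

$$\nabla^2L^b\succeq0\iff H\succeq0\quad\text{and}\quad\alpha\,\hat G_1^\top\hat G_1\succeq\operatorname{diag}(\beta^{-1}I_n,\gamma^{-1}I_p)+N_{11}.$$

For $p=0$, the strict version of the last inequality is the condition (7) of Hamdi and Griewank.

If no suitable design variables are known, or if inequalities are present, one can take $W=I$ and $\beta=\gamma$ with $\gamma\|N_{xx}\|<1$. Then $Q\succ0$. Suppose that $\tilde J\tilde J^\top\succeq\sigma^2I$ at $u^*$ with $\sigma>0$, and write $P^\top\hat\lambda=\sqrt\gamma\,b$ with $b=(b_y,b_u,b_D)$. Since $J=h_u+h_y\Delta G_y^{-1}G_u$, we have

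$$\lambda=\Delta G_y^{-\top}(h_y^\top\mu-b_y),\qquad J^\top\mu=b_u+G_u^\top\Delta G_y^{-\top}b_y,\qquad\|\bar D\mu\|=\|b_D\|.$$

It follows that $\|\hat\lambda\|\le K\|b\|$, where

$$K=\frac1{1-\rho}+\frac1\sigma\Big(1+\frac{\|h_y\|}{1-\rho}\Big)\Big(1+\frac{\|G_u\|}{1-\rho}\Big).$$

Thus Assumption 2.2 holds. Inserting the minimum norm solution of $Pw=\xi$ in (4) shows that $\alpha>\alpha^*$ is guaranteed by

$$\alpha\gamma>(1+\gamma\|N_{xx}\|)\,K^2 .$$

This bound does not involve the dimensions $n$, $m$ and $p$.

## 7 Conclusion and Outlook

In the presence of additional regular constraints, a KKT point is never a local minimizer of the doubly augmented Lagrangian if $C_0=\{0\}$, since every piece of its Hessian has at least $p$ negative eigenvalues. After design residuals are added, and under Assumption 2.2, the single matrix $M$ determines the inertia of the Hessian. Its largest eigenvalue separates the penalty parameters that preserve local minimizers and their growth from those that destroy them. Under Assumption 5.1, the same merit function yields a descent proof for a one-shot iteration started at a feasible design.

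Several questions remain open here. We have not decided local minimality in the borderline case $\alpha=\alpha^*$. Theorem 5.2 gives no explicit step size and does not cover strongly infeasible initial designs. It also shows instability of nondegenerate saddle points, not their avoidance from almost all starting points.
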